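# How Far Can Stochastic Average ADMM Be Tuned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $O(1/T)$ guarantee of stochastic average ADMM (SA-ADMM) carries a factor $n$, the number of samples, because its surrogates have curvature $L$. We determine, up to universal constants, how far this curvature can be lowered. With penalty $\rho$ and constraint matrix $A$, the threshold is $\frac Ln\max\{1,\min\{(n\rho\|A\|^2/L)^{1/3},\sqrt n\}\}$. Above it, the method converges at rate $O(1/T)$ on all convex problems. Below it, the expected error grows exponentially on a well-conditioned problem in at most eight variables. When the primal and dual scales are comparable, optimal tuning therefore reduces the factor $n$ in the distance term to $n^{1/4}$, and no further. In contrast, the linearized variant always tolerates curvature of order $L/n$.

## I. Introduction

Zhong and Kwok [1] studied the problem

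$$\min_{x,y}\ \Phi(x,y)\equiv f(x)+\Omega(x)+\psi(y)\ :\ Ax+By=c,\qquad f=\frac1n\sum_{i=1}^n\ell_i, \tag{1}$$

where each $\ell_i$ is convex and $L$-smooth, and $\Omega,\psi$ are closed, proper and convex. Their SA-ADMM keeps a quadratic surrogate of each loss and refreshes one surrogate per iteration. Its error bound has the leading term $nL\|x_0-x^*\|^2/T$. Measured in passes over the data, this is no better than the batch rate.

The factor $n$ comes from giving each surrogate the curvature $\theta=L$. The experiments in [1] tune the stepsize instead, and there is reason to hope for a large gain. Without the constraint and regularizers, the algorithm is MISO/Finito [2], [3], for which Qian *et al.* [4] showed that $\theta=O(L/n)$ suffices.

In this paper, we show that only part of this gain survives in ADMM, and we find which part. The obstruction is the exactly minimized penalty term, which gives some coordinates inertia and others none. We construct losses that convert sampling noise in the latter coordinates into a growing rotation of the former. We then prove a matching convergence theorem for every value of the penalty. Linearizing the penalty removes the obstruction.

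**Notation.** Norms are Euclidean or spectral, and $\|x\|_H^2=x^THx$. We write $\lesssim$, $\asymp$ and $O(\cdot)$ for relations that hold up to universal constants, and $C$ for a sufficiently large universal constant. We assume that the subproblems are solvable and that (1) has a KKT point $(x^*,y^*,\lambda^*)$.

## II. SA-ADMM and Related Algorithms

The algorithm stores pairs $(z_i,g_i)$. At iteration $t=0,1,\dots$, it draws $k$ uniformly and independently, sets $(z_k,g_k)\leftarrow(x_t,\nabla\ell_k(x_t))$, and updates

$$\begin{aligned}
x_{t+1}&\leftarrow\arg\min_x\ \frac1n\sum_i\Big[\langle g_i,x\rangle+\frac\theta2\|x-z_i\|^2\Big]+\Omega(x)\\
&\qquad\qquad+\langle\lambda_t+\rho(Ax_t+By_t-c),Ax\rangle+\tfrac12\|x-x_t\|_M^2,\\
y_{t+1}&\leftarrow\arg\min_y\ \psi(y)+\tfrac\rho2\|Ax_{t+1}+By-c+\lambda_t/\rho\|^2,\\
\lambda_{t+1}&\leftarrow\lambda_t+\rho(Ax_{t+1}+By_{t+1}-c).
\end{aligned}$$

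The choice $M=\rho A^TA$ gives **SA-ADMM**. The choice $M=L_AI$ with $L_A\ge\rho\|A\|^2$ gives the inexact Uzawa variant **SA-IU-ADMM**. Let $\bar x_T,\bar y_T$ be the averages of iterates $1,\dots,T$. As in [1], we fix $\gamma>0$ and measure

$$\mathrm{Err}_T=\mathbb E\big[\Phi(\bar x_T,\bar y_T)-\Phi(x^*,y^*)+\gamma\|A\bar x_T+B\bar y_T-c\|\big].$$

We call a start *admissible* if $z_i=x_0$ for all $i$, $Ax_0+By_0=c$, $-B^T\lambda_0\in\partial\psi(y_0)$, and there is some $\omega_0\in\partial\Omega(x_0)$. The initial stored gradients $g_i^0$ are arbitrary. The *gradient table* $g_i^0=\nabla\ell_i(x_0)$ is used in [1], and the *zero table* is $g_i^0=0$. Put

$$p_0=\omega_0+A^T\lambda_0,\qquad e_0=p_0+\frac1n\sum_ig_i^0,$$

$$\Delta_0=f(x_0)-f(x^*)+\langle p_0,x_0-x^*\rangle+\frac1{nL}\sum_i\|g_i^0-\nabla\ell_i(x^*)\|^2.$$

For the generalized lasso, the all-zero start is admissible and has $e_0=0$.

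The closest results are [1] and [4]. A proximal version of Finito was proposed without analysis in [3], and Latafat *et al.* [5] analyze it with curvature of order $L$. Other algorithms, such as SVRG-ADMM [6], already avoid a factor $n$ in the distance term by using unbiased gradient estimates. Our lower bounds concern SA-ADMM with constant parameters, and are not oracle lower bounds. We know of no earlier threshold for this algorithm.

## III. The Stability Threshold of SA-ADMM

Let $\kappa>0$ be an upper bound on $\rho\|A\|^2$, and define

$$\Gamma=\sqrt{\min\{n,\ 1+\kappa/\theta\}}.$$

### A. The Example

Identify $\mathbb R^8$ with $\mathbb C\times\mathbb C^3$, using the real inner product. Write $x=(v,u)$ and $u=(a,b,w)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For an integer $q\ge1$ and a real $\Lambda\ge1$, let

$$\zeta(x)=\Big(\frac v{|v|}\Big)^q\chi\Big(\frac1\Lambda\log\frac{q\|u\|}{|v|}\Big),$$

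with $\zeta=0$ when $v=0$. With $\sigma=(1,\mathrm i,0)$ and $s_j=e^{2\pi\mathrm ij/n}$, define

$$f(x)=\frac h2\|x\|^2+\operatorname{Re}(\bar ab+\zeta\,\bar bw),\qquad \ell_j(x)=f(x)+\langle u,s_jv\sigma\rangle. \tag{2}$$

Here $h$ is a universal constant. Take $\Omega=\psi=0$, $Ax=\sqrt{\kappa/\rho}\,v$, $B=-I$ and $c=0$. Start from $v_0=1$, $u_0=0$, $y_0=Ax_0$ and $\lambda_0=0$.

### B. Discussion

The following picture is informal. Let $\eta=1/(nθ)$. The penalty turns $v$ into a lightly damped flywheel. Sampling noise keeps $\|u\|$ near $\sqrt\eta|v|$ and makes $u$ circulate. The factor $\zeta$ acts as a gear of ratio $q\approx\eta^{-1/2}$, which is the largest ratio that smoothness permits. It exerts on $v$ a torque of order $\sqrt\eta|v|^2$, while friction removes at most about $|v|^2/(\Gamma\sqrt\eta)$. The torque wins when $\eta\Gamma$ is large.

Noise-driven circulation is the principle of the Brownian gyrator [7]. Rotating counterexamples are known for the deterministic heavy-ball method [8], but the torque here is generated by sampling. Our upper bound follows the multiplier idea of Zames and Falb [9], which was brought to optimization in [10].

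### C. Convergence Analysis

We first state the negative result. Its proof is in Appendix B.

**Theorem 1.** *Suppose that $n\theta\le L\Gamma/C$. Then there is a problem (1) with an admissible start on which SA-ADMM, with either the gradient table or the zero table, satisfies*

$$\limsup_{T\to\infty}\mathrm{Err}_T^{1/T}>1.$$

*The problem has $\dim x\le8$, $\rho\|A\|^2\le\kappa$ and $\Omega=\psi=0$. Its losses are $L$-smooth and strongly convex, with condition number at most $C$.*

The next two theorems show that this condition is sharp, and that it is caused by the exact update. They are proved together in Appendix C.

**Theorem 2.** *Suppose that $n\ge C$ and $n\theta\ge CL\Gamma$. From every admissible start, SA-ADMM satisfies $\mathrm{Err}_T\lesssim\mathcal D/T$, where*

$$\mathcal D=(n\theta+\kappa)\|x_0-x^*\|^2+\frac{\gamma^2+\|\lambda_0\|^2+\|\lambda^*\|^2}\rho+n\Delta_0+\frac{n\Gamma}\theta\|e_0\|^2.$$

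**Theorem 3.** *Suppose that $n\ge2$, $n\theta\ge CL$ and $L_A\ge\max\{\rho\|A\|^2,C\theta\}$. Then SA-IU-ADMM satisfies the same bound, with $\kappa$ replaced by $L_A$ and $\Gamma$ by $1$.*

Solving $n\theta\asymp L\Gamma$ gives the threshold. Both corollaries below are proved in Appendix D.

**Corollary 1.** *Let $n\ge C$ and*

$$n\theta^*=\begin{cases}L,&\kappa\le L/n,\\ (n\kappa L^2)^{1/3},&L/n\le\kappa\le\sqrt nL,\\ \sqrt nL,&\kappa\ge\sqrt nL.\end{cases}$$

*Theorem 1 applies when $\theta\le\theta^*/C$, and Theorem 2 applies when $\theta\ge C\theta^*$.*

A small $\rho$ lowers the threshold but slows the dual variable. To quantify the tradeoff, let $\mathcal P$ be the class of problems and admissible starts with

$$\|A\|\le1,\quad\|x_0-x^*\|\le R,\quad\|\lambda_0\|,\|\lambda^*\|\le\gamma,\quad e_0=0,\quad n\Delta_0\le LR^2.$$

**Corollary 2.** *For $n\ge C$, SA-ADMM satisfies*

$$\inf_{\theta,\rho>0}\ \sup_{\mathcal P}\ \sup_{T\ge1}\ T\,\mathrm{Err}_T\ \asymp\ LR^2+\gamma R+\min\Big\{n^{1/4}\sqrt{LR^2\cdot\gamma R},\ \sqrt n\,LR^2\Big\}.$$

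*A suitably tuned SA-IU-ADMM satisfies $T\,\mathrm{Err}_T\lesssim LR^2+\gamma R$ on $\mathcal P$.*

**Remark 1.** When $\gamma\asymp LR$, the optimal constant for SA-ADMM is of order $n^{1/4}LR^2$. The restriction on $\Delta_0$ only isolates the distance terms. Without it, the upper bounds gain a term $n\Delta_0$, as do those for SAG [11]. We do not claim that this term is tight.

**Remark 2.** In [1], the exact variant has the smaller bound, although the linearized variant is faster in the experiments. Once $\theta$ is tuned, the worst-case ordering agrees with the experimental one.

## IV. Conclusion

We determined the smallest surrogate curvature at which SA-ADMM is stable, and the best $O(1/T)$ constant that tuning can achieve on $\mathcal P$. Exact minimization of the penalty costs a polynomial factor in $n$ that linearization avoids. Our constants are not optimized, and divergence is proved in expectation. Almost sure divergence and the threshold for quadratic losses remain open.

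## Appendix A: Two Basic Facts

Let $De_t=e_t-e_{t-1}$, and let $\mathbb E_t$ condition on the history before the draw at iteration $t$. All other notation introduced in Appendices B–D is local to each.

**The recursion.** For $t\ge1$, define

$$p_t=\omega_t+A^T\big(\lambda_{t-1}+\rho(Ax_{t-1}+By_{t-1}-c)\big)+MDx_t,$$

where $\omega_t\in\partial\Omega(x_t)$ comes from the optimality condition for $x_t$. That condition says that the table average of $\theta z_i-g_i$ equals $\theta x_t+p_t$. Initially, this average equals $\theta x_0+p_0-e_0$.

Iteration $t$ changes the average by $G_t/n$, where

$$G_t=\theta(x_t-z_k)-\nabla\ell_k(x_t)+g_k$$

uses the old entry $(z_k,g_k)$. For $t\ge1$ we have $\mathbb E_tG_t=-\nabla f(x_t)-p_t$. At $t=0$ there is an additional term $e_0$. Hence

$$n\theta Dx_t+(1+(n-1)D)p_t+\nabla f(x_{t-1})=\xi_t\qquad(t\ge1), \tag{3}$$

where $\xi_{t+1}=G_t-\mathbb E_tG_t$ for $t\ge1$, and $\xi_1=G_0-\mathbb EG_0-(n-1)e_0$.

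**The table inequality.** Suppose entry $i$ holds a nonnegative number, which is replaced by $a_{t,i}\ge0$ if $i$ is drawn at iteration $t$. Assume that $a_{t,i}$ is determined before the draw. Let $m_t$ be the average entry before that draw, and let $\bar a_t$ be the average of the $a_{t,i}$. Then $\mathbb E_tm_{t+1}=(1-1/n)m_t+\bar a_t/n$. For nonincreasing weights $\beta_t\in[0,1]$, it follows that

$$\sum_t\beta_t\,\mathbb Em_t\le nm_0+\sum_t\beta_t\,\mathbb E\bar a_t. \tag{4}$$

## Appendix B: Proof of Theorem 1

We will choose a large universal $\Lambda$, and then a small universal $\varepsilon$. Implied constants are independent of both.

### 1) Regularity of the example

The function $\zeta$ is smooth away from the origin and homogeneous of degree zero. It is supported where $q\|u\|\le|v|$. There, a $v$-derivative costs a factor $O(q/|v|)\le O(1/\|u\|)$, and a $u$-derivative costs $O(1/\|u\|)$. Any derivative involving $u$ also carries a factor $1/\Lambda$.

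Consequently, let $P(x)$ be a quadratic form in $u$ whose coefficients are fixed smooth functions of $\zeta(x)$. Then:

- $\nabla P$ is $O(1)$-Lipschitz, and $|\nabla_vP|\lesssim\|u\|$.
- Freezing $\zeta$ changes $\nabla_uP$ by $O(\|u\|/\Lambda)$ and $\nabla_u^2P$ by $O(1/\Lambda)$.

We can therefore fix a universal $h\ge2$ for which every $\ell_j$ in (2) is $1$-strongly convex and $2h$-smooth. The minimizer is $0$, and $\nabla_uf(v,0)=0$. Moreover,

$$\nabla_vf=hv+O(\|u\|),\qquad\nabla_uf=H_\zeta u+O(\|u\|/\Lambda), \tag{5}$$

where $H_\zeta u=(ha+b,\ hb+a+\zeta w,\ hw+\bar\zeta b)$.

### 2) Reduction of the parameters

Suppose first that $\Gamma<\varepsilon^{-2}$. Taking $C\ge3\varepsilon^{-2}$ gives $L/(n\theta)\ge3$. Use $\ell_j(x)=Lx^2/2$, $A=0$ and $x_0=1$. By (3), $\mathbb Ex_1\neq0$ and $\mathbb Ex_{t+1}=(1-L/(n\theta))\mathbb Ex_t$ for $t\ge1$. This proves the theorem in this case.

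Otherwise, decrease $\kappa$ if necessary so that $\Gamma^2=1+\kappa/\theta$. Use the losses (2) multiplied by $n\theta/(\varepsilon\Gamma)$, which are $L$-smooth if $C\ge2h/\varepsilon$. A common rescaling of the losses, $\theta$ and $\rho$ leaves $x_t$ unchanged. We may thus work with (2) itself, under the conditions

$$\eta:=\frac1{n\theta}\le\varepsilon,\qquad\eta\Gamma=\frac1\varepsilon,\qquad\Gamma^2=1+\frac\kappa\theta\le n.$$

In particular, $\theta\le\min\{1,\kappa\}$. Put $\tau^2=n(\theta+\kappa)=\Gamma^2/\eta$ and $\mu=n\theta+\kappa\le2/\eta$. Then

$$\frac1\tau=\varepsilon\eta^{3/2},\qquad\frac\mu\tau\le2\varepsilon\sqrt\eta,\qquad\frac\tau n\le\varepsilon\sqrt\eta. \tag{6}$$

Choose $q=\lfloor e^{-2\Lambda}/\sqrt\eta\rfloor$. For small $\varepsilon$, this is at least $e^{-2\Lambda}/(2\sqrt\eta)\ge1$.

### 3) Dynamics

Throughout the run, $\lambda_t=0$ and $y_t=Ax_t$. Let $d_t=Dv_t$ for $t\ge1$. Set $d_0=-h/\kappa$ for the gradient table and $d_0=0$ for the zero table. With this convention, (3) gives, for every $t\ge0$,

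$$\tau^2\,\mathbb E_t(d_{t+1}-d_t)=-\mu d_t-\nabla_vf(x_t),\qquad\mathbb E_tDu_{t+1}=-\eta\nabla_uf(x_t). \tag{7}$$

Let $\phi_j$ be the $v$-part of $z_j$ before the draw, except that $\phi_j=0$ while entry $j$ still holds a zero-table value. Let $\delta_t=v_t-\phi_k$, and let $U_t$ be $\|u_t\|$ plus the norm of the $u$-part of the old $z_k$. Since $Du_{t+1}$ is $\eta$ times the $u$-part of $G_t$,

$$Du_{t+1}=-\eta s_k\delta_t\sigma+O(\eta U_t). \tag{8}$$

Suppose the theorem fails. We have $\mathrm{Err}_T\ge\frac12\mathbb E\|\bar x_T\|^2$ and $x_T=T\bar x_T-(T-1)\bar x_{T-1}$. Hence $\mathbb E\|x_t\|^2$ grows subexponentially. For $\beta\in[\frac12,1)$, define the convergent sums

$$\mathsf S[Z_t]=\sum_{t\ge0}\beta^t\,\mathbb EZ_t,\qquad\|Z_t\|_\beta^2=\mathsf S[\|Z_t\|^2].$$

They obey

$$\mathsf S[Z_{t+1}-Z_t]=-Z_0+(1-\beta)\mathsf S[Z_{t+1}]. \tag{9}$$

Set $V=\|v_t\|_\beta^2\ge1$. Let $W=V+n$ for the gradient table, and $W=V$ for the zero table.

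### 4) Size estimates

By (4), $\|\phi_k\|_\beta^2\le W$, $\|\delta_t\|_\beta^2\lesssim W$ and $\|U_t\|_\beta\lesssim\|u_t\|_\beta$. Also $\langle\nabla_uf,u\rangle\ge\|u\|^2$. Applying (9) to $\|u_t\|^2$, and using (7) and (8), gives

$$2\eta\|u_t\|_\beta^2\le\|Du_{t+1}\|_\beta^2\lesssim\eta^2(W+\|u_t\|_\beta^2).$$

For small $\varepsilon$, therefore,

$$\|u_t\|_\beta^2+\|u_{t+1}\|_\beta^2\lesssim\eta W,\qquad\|Du_{t+1}\|_\beta^2\lesssim\eta^2W. \tag{10}$$

In every later use of (9), $Z_t$ is at most quadratic in the recent iterates and the $\phi_j$. Since $W\le(n+1)V$, the last term of (9) is then $o(V)$ as $\beta\uparrow1$ with all other parameters fixed. We take this limit last.

Let $X=\|d_{t+1}\|_\beta$. As $|d_0|\le2|\mathbb Ed_1|$, we have $\|d_t\|_\beta\lesssim X$. Apply (9) to $\langle d_t,v_t\rangle$, whose increment is $\langle d_{t+1}-d_t,v_t\rangle+|d_{t+1}|^2$. By (7),

$$\tau^2X^2=-\tau^2d_0+\mathsf S\langle\mu d_t+\nabla_vf(x_t),v_t\rangle+o(V)\lesssim W+\mu X\sqrt W.$$

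Here we used $-\tau^2d_0\le2hn$ for the gradient table. Thus (6) gives

$$X\lesssim\sqrt W/\tau. \tag{11}$$

For the gradient table, apply (9) also to $|\mathbb Ed_t|^2$. With (7) and (11), this gives

$$\frac{n^2}{\tau^4}\le|d_0|^2\lesssim X\,\frac{\mu X+\sqrt W}{\tau^2}+o(V)\lesssim\frac W{\tau^3}.$$

So $n\lesssim(\tau/n)W$. By (6), $W\le2V$ for both tables when $\varepsilon$ is small.

### 5) The noise does not vanish

Let $\bar\phi_t$ be the average of the $\phi_j$, so that $\bar\phi_{t+1}-\bar\phi_t=\delta_t/n$. Apply (9) to $\langle d_t,\bar\phi_t\rangle$, and use (5), (7) and $d_0\bar\phi_0\le0$. We obtain

$$h\,\mathsf S\langle v_t,\bar\phi_t\rangle\le\frac{\tau^2}nX\|\delta_t\|_\beta+O\big((\mu X+\|u_t\|_\beta)\sqrt W\big)+o(V)\lesssim\sqrt\eta\,V.$$

Since $\mathbb E_t\delta_t=v_t-\bar\phi_t$, it follows that $\mathsf S\langle\delta_t,v_t\rangle\ge V/2$ for small $\varepsilon$.

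Let $I_t$ be the indicator of the event

$$qe^\Lambda\max\{\|u_t\|,\|u_{t+1}\|\}<|v_t|.$$

By (10), $\|(1-I_t)v_t\|_\beta^2\lesssim q^2e^{2\Lambda}\eta V\le e^{-2\Lambda}V$. Cauchy–Schwarz now gives

$$V/2\le\|I_t\delta_t\|_\beta\sqrt V+O(e^{-\Lambda}V).$$

For large $\Lambda$, we conclude that

$$\|I_t\delta_t\|_\beta^2\ge V/16. \tag{12}$$

### 6) The noise produces torque

Put $r=|\zeta|$ and

$$Y_1=\operatorname{Im}(\bar ab),\qquad Y_2=\operatorname{Im}(\zeta\bar aw),\qquad Y_3=\operatorname{Im}(\zeta\bar bw).$$

With $\zeta$ frozen, their derivatives in the direction $H_\zeta u$ are, respectively,

$$2hY_1+Y_2,\qquad r^2Y_1+2hY_2+Y_3,\qquad Y_2+2hY_3.$$

Hence the quadratic form

$$Q(\zeta,u)=\frac{r^2Y_1-2hY_2+(4h^2-r^2)Y_3}{2h(4h^2-1-r^2)}$$

has derivative exactly $Y_3$ in that direction. For $z\in\mathbb C$, we also have

$$Q(\zeta,z\sigma)=\frac{r^2|z|^2}{2h(4h^2-1-r^2)}\ge0. \tag{13}$$

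Let $Y(x)=Q(\zeta(x),u)$, so that $Y(x_0)=0$. By Step 1,

$$\langle\nabla_uY,\nabla_uf\rangle=Y_3+O(\|u\|^2/\Lambda).$$

Move first $u$ and then $v$. Taylor's formula and Step 1 give

$$\begin{aligned}Y(x_{t+1})-Y(x_t)={}&\langle\nabla_uY(x_t),Du_{t+1}\rangle+\int_0^12(1-s)\,Q(\zeta_s,Du_{t+1})\,ds\\&+O\big(\|Du_{t+1}\|^2/\Lambda+\|u_{t+1}\||d_{t+1}|\big),\end{aligned}$$

where $\zeta_s=\zeta(v_t,u_t+sDu_{t+1})$. If $I_t=1$, then $|\zeta_s|=1$ for all $s\in[0,1]$. By (8) and (13), the integral is therefore at least

$$c_h\eta^2I_t|\delta_t|^2-O\big(\eta^2(|\delta_t|+U_t)U_t\big),$$

where $c_h=1/(2h(4h^2-2))$.

Now apply $\mathsf S$ and use (7) and (9)–(12). Since $\|u_{t+1}\|_\beta X\lesssim\varepsilon\eta^2V$ by (6), we get

$$\eta\,\mathsf S[Y_3(x_t)]\ge\eta^2V\Big(\frac{c_h}{16}-O(\Lambda^{-1}+\sqrt\varepsilon)\Big)-o(V).$$

Fix $\Lambda$ large. For small $\varepsilon$ and $\beta$ near $1$, this yields

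$$q\,\mathsf S[Y_3(x_t)]\gtrsim e^{-2\Lambda}\sqrt\eta\,V. \tag{14}$$

### 7) Friction cannot balance the torque

Rotating $v$ changes only the phase of $\zeta$, so $\langle\nabla_vf,\mathrm iv\rangle=-qY_3$. Let $J_t=\langle d_t,\mathrm iv_t\rangle$. Then $J_0=0$ and $J_{t+1}=\langle d_{t+1},\mathrm iv_t\rangle$. By (7),

$$\tau^2\,\mathbb E_t(J_{t+1}-J_t)=-\mu J_t+qY_3(x_t).$$

Using (9), (11) and (6), we find

$$q\,\mathsf S[Y_3(x_t)]=\mu\,\mathsf S[J_t]+o(V)\lesssim\varepsilon\sqrt\eta\,V.$$

This contradicts (14) when $\varepsilon$ is a sufficiently small multiple of $e^{-2\Lambda}$. ∎

## Appendix C: Proofs of Theorems 2 and 3

### 1) Setup

Translate the KKT point to the origin. Subtract from each $\ell_i$, $\Omega$ and $\psi$ its tangent at the optimum, using the KKT subgradients, and subtract $\nabla\ell_i(x^*)$ from $g_i$. This preserves the iteration, $e_0$ and $\Delta_0$. Now $c=0$, and all these functions are nonnegative and vanish at $0$.

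Put

$$w=(x,y),\quad\Psi(w)=\Omega(x)+\psi(y),\quad s_t=(\omega_t,-B^T\lambda_t)\in\partial\Psi(w_t).$$

Both $f(x_0)$ and $\langle s_0,w_0\rangle=\langle p_0,x_0\rangle$ lie in $[0,\Delta_0]$. With $b=-By$ and $H=M-\rho A^TA\succeq0$, the updates give

$$Ax=b+D\lambda/\rho,\qquad p=\omega+A^T(\lambda+\rho Db)+HDx. \tag{15}$$

Let $\pi_t=\nabla f(x_{t-1})$ for $t\ge1$. For $t\le0$, extend the iterates and $p,\omega$ by their initial values, and set $\pi_t=-p_0$ and $\xi_t=0$. By admissibility, (15) holds for all integers $t$. So does (3), with $\pi_t$ in place of the gradient.

Let $m=n-1$, and let $N_0\ge3$ be a universal constant chosen below.

- For Theorem 2, set $N=N_0\Gamma$ and $a=\min\{m,N^2\}$.
- For Theorem 3, set $\kappa=L_A$, $N=1$ and $a=\min\{m,8\kappa/\theta\}$.

Write $\nu=N-1$ and $\epsilon=NL/(n\theta)$. For large $C$, we have $\epsilon\le1$ and $\max\{1,\nu\}\le a\le m$. In addition, either $a=m$ or $a\theta\ge8\kappa$.

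For a sequence $e$, define

$$\tilde e_t=\frac1N\sum_{j\ge0}\Big(1-\frac1N\Big)^je_{t-j},\qquad\hat e=(1+aD)\tilde e.$$

Then $(1+\nu D)\tilde e=e$, and both operations preserve (15).

Below, unlabelled sums run over $t=1,\dots,T$, and $\|e\|_T^2=\mathbb E\sum\|e_t\|^2$. Set

$$X=\|D\tilde x\|_T,\qquad W=n\theta\big(aX^2+\mathbb E\|\tilde x_T\|^2\big),\qquad F=\mathbb E\sum f(x_{t-1}),$$

$$K=nL\Delta_0+n^2\|e_0\|^2,\qquad Z=\frac{N(LF+K)}{n\theta}\le\epsilon F+N_0\mathcal D.$$

Note that $n\|p_0\|^2+n\|\nabla f(x_0)\|^2\lesssim K$.

Filter (3), take its inner product with $\hat x$, and sum:

$$\mathbb E\sum\big\langle n\theta D\tilde x+(1+mD)\tilde p+\tilde\pi,\ \hat x\big\rangle=\mathbb E\sum\langle\tilde\xi,\hat x\rangle. \tag{16}$$

The first term on the left is at least $W/2-n\theta\|x_0\|^2/2$. We treat the other terms in turn.

### 2) The ADMM term

Let $E=\frac12(\|x\|_H^2+\rho\|b\|^2+\|\lambda\|^2/\rho)$. Any sequences satisfying (15) obey

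$$\langle p,x\rangle=\langle s,w\rangle+DE+\tfrac1{2\rho}\|D\lambda+\rho Db\|^2+\tfrac12\|Dx\|_H^2\ge\langle s,w\rangle+DE. \tag{17}$$

Write $\hat E$ for $E$ evaluated on the hatted sequences, and $E'$ for its value on $(D\tilde x,D\tilde b,D\tilde\lambda)$. Then $\hat E_0\lesssim\mathcal D$ and $E'_0=0$. We use the decomposition

$$\langle(1+mD)\tilde p,\hat x\rangle=\langle\hat p,\hat x\rangle+(m-a)\big[a\langle D\tilde p,D\tilde x\rangle+\langle D\tilde p,\tilde x\rangle\big].$$

Inequality (17) applies to the first two products on the right. For the third, put

$$j=\rho A^TD\tilde b+HD\tilde x=MD\tilde x-A^TD^2\tilde\lambda.$$

By (15) and summation by parts,

$$\sum\langle D\tilde p,\tilde x\rangle=\sum\Big[\langle D\tilde s,\tilde w\rangle+\frac{\|D\tilde\lambda\|^2}\rho-\langle j_{t-1},D\tilde x_t\rangle\Big]+\langle j_T,\tilde x_T\rangle.$$

Let $Y=\|D\tilde\lambda\|_T/\sqrt\rho$. The second formula for $j$ gives $\|j\|_T\le\kappa X+2\sqrt\kappa Y$, and hence $Y^2-\|j\|_TX\ge-2\kappa X^2$. The first formula gives $\|j_T\|^2\le2\kappa E'_T$, and hence

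$$aE'_T+\langle j_T,\tilde x_T\rangle\ge-\frac\kappa{2a}\|\tilde x_T\|^2.$$

Since $a=m$ or $a\theta\ge8\kappa$, these estimates imply

$$\mathbb E\sum\langle(1+mD)\tilde p,\hat x\rangle\ge\mathbb E\sum\langle(1+mD)\tilde s,\hat w\rangle+\mathbb E\hat E_T-\hat E_0-W/4. \tag{18}$$

### 3) The nonsmooth term

We have $\tilde w_t=\tilde w_{t-1}+(w_t-\tilde w_{t-1})/N$, and likewise for $s$. Convexity of $\Psi$ and of its conjugate $\Psi^*\ge0$ therefore gives

$$\langle s,D\tilde w\rangle\ge D\Psi(\tilde w),\qquad\langle D\tilde s,w\rangle\ge D\Psi^*(\tilde s). \tag{19}$$

Adding these inequalities yields

$$(2\nu+1)\langle D\tilde s,D\tilde w\rangle\ge D\big[\Psi(\tilde w)+\Psi^*(\tilde s)-\langle\tilde s,\tilde w\rangle\big].$$

The bracket is nonnegative and vanishes at $t=0$. Thus $\sum\langle D\tilde s,D\tilde w\rangle\ge0$.

Next, expand

$$\begin{aligned}\langle(1+mD)\tilde s,\hat w\rangle={}&\langle s,w\rangle+(a-\nu)\langle s,D\tilde w\rangle+(m-\nu)\langle D\tilde s,w\rangle\\&+(m-\nu)(a-\nu)\langle D\tilde s,D\tilde w\rangle.\end{aligned}$$

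All coefficients are nonnegative. Using (19), $\langle s,w\rangle\ge\Psi(w)$ and $\Psi(w_0)+\Psi^*(s_0)\le\Delta_0$, we obtain

$$\sum\langle(1+mD)\tilde s,\hat w\rangle\ge\sum\Psi(w_t)-n\Delta_0. \tag{20}$$

### 4) The gradient term

Summation by parts gives, for any sequence $e$,

$$\sum\langle\tilde e,\hat x\rangle=\sum\langle e_t,\tilde x_{t-1}\rangle+(a+N)\sum\langle\tilde e,D\tilde x\rangle-\nu\langle\tilde e_T,\tilde x_T\rangle+\nu\langle\tilde e_0,x_0\rangle. \tag{21}$$

Also, if $(1+\nu D)o_t=e_t$ for $t\ge1$, then convexity of the squared norm gives

$$\|o\|_T^2+\nu\,\mathbb E\|o_T\|^2\le\|e\|_T^2+\nu\|o_0\|^2. \tag{22}$$

We bound the four terms of (21) for $e=\pi$.

First, $\langle\nabla f(x),x\rangle\ge f(x)+\|\nabla f(x)\|^2/(2L)$ and $x-\tilde x=\nu D\tilde x$. So the first term has expectation at least $F-L\nu^2X^2/2$.

Second, let $o_t=\tilde\pi_t-\nabla f(\tilde x_{t-1})$. Smoothness gives $\|(1+\nu D)o_t\|\le2L\nu\|D\tilde x_{t-1}\|$ for $t\ge1$. Then (22) gives $\|o\|_T\lesssim LNX+\sqrt{NK/n}$. By the descent lemma,

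$$\mathbb E\sum\langle\tilde\pi,D\tilde x\rangle\ge-f(x_0)-LX^2/2-\|o\|_TX.$$

Third, (22) and $\|\pi\|_T^2\le2LF$ give $\nu^2\,\mathbb E\|\tilde\pi_T\|^2\lesssim N(LF+K)$.

Finally, the fourth term is at least $-n\Delta_0$. Since $a+N\le3a$, these bounds combine to

$$\mathbb E\sum\langle\tilde\pi,\hat x\rangle\ge F-O\big(n\Delta_0+\epsilon W+\sqrt{WZ}\big). \tag{23}$$

### 5) The noise term

Before iteration $t$, let $t_i$ be the time with $z_i=x_{t_i}$, and put $U_t=\frac1n\sum_i\|\tilde x_t-\tilde x_{t_i}\|^2$. A refresh multiplies this quantity by $1-1/n$ in conditional expectation. Young's inequality then gives

$$\mathbb EU_{t+1}\le\Big(1-\frac1{2n}\Big)\mathbb EU_t+3n\,\mathbb E\|D\tilde x_{t+1}\|^2.$$

Hence $\sum\mathbb EU_{t-1}\le6n^2X^2$. Now write

$$x_t-z_i=(\tilde x_t-\tilde x_{t_i})+\nu(D\tilde x_t-D\tilde x_{t_i}).$$

Apply (4) to $\|D\tilde x_{t_i}\|^2$ and to $\|g_i\|^2$, using $\frac1n\sum_i\|\nabla\ell_i(x)\|^2\le2Lf(x)$. The definition of $\xi$ then gives

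$$\Xi:=\|\xi\|_T^2\lesssim(n\theta)^2X^2+LF+K. \tag{24}$$

In (21) with $e=\xi$, the last term is zero. The first has expectation $-m\langle e_0,x_0\rangle\le\mathcal D$.

*For Theorem 2.* The $\xi_t$ are orthogonal in $L^2$. Thus $\|\tilde\xi\|_T^2\le\Xi/N$ and $\mathbb E\|\tilde\xi_T\|^2\le\Xi/N^2$. Since $N/2\le a\le N^2$, (21) and (24) give

$$\mathbb E\sum\langle\tilde\xi,\hat x\rangle\lesssim\mathcal D+\sqrt{\frac{Wa\Xi}{Nn\theta}}\lesssim\mathcal D+\frac W{\sqrt N}+\sqrt{WZ}. \tag{25}$$

*For Theorem 3.* Here $\nu=0$ and $M=\kappa I$. Given the past, $x_t$ is a proximal map of a fixed vector plus $\xi_t/(n(\theta+\kappa))$. By nonexpansiveness,

$$\mathbb E\langle\xi_t,Dx_t\rangle\le\mathbb E\|\xi_t\|^2/(n\kappa)\qquad(t\ge2).$$

For $t=1$, (3) and monotonicity of $\partial\Omega$ give $\|Dx_1\|\le\|\xi_1-\pi_1-p_0\|/(n\kappa)$. Since $a\le8\kappa/\theta$, we conclude that

$$\mathbb E\sum\langle\tilde\xi,\hat x\rangle\lesssim\mathcal D+\frac{a(\Xi+K)}{n\kappa}\lesssim\mathcal D+\frac\theta\kappa W+Z. \tag{26}$$

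### 6) Completion

Insert (18), (20), (23) and either (25) or (26) into (16). The positive terms are

$$F+\mathbb E\sum\Psi(w_t)+\mathbb E\hat E_T+W/4.$$

No implied constant so far depends on $N_0$. Choose $N_0$ large, and then $C$ large. This makes $N^{-1/2}$ small in Theorem 2, $\theta/\kappa$ small in Theorem 3, and $\epsilon$ small in both. Using $Z\le\epsilon F+N_0\mathcal D$ and Young's inequality to absorb the errors, we get, for every $T$,

$$F+\mathbb E\sum\Psi(w_t)+\mathbb E\hat E_T\lesssim\mathcal D.$$

Apply this at $T+1$ and use Jensen's inequality. In the original variables, the expected Lagrangian gap of $(\bar x_T,\bar y_T)$ at $\lambda^*$ is $O(\mathcal D/T)$.

It remains to bound the residual. We have

$$\tilde\lambda_t=\frac{a\tilde\lambda_{t-1}+\hat\lambda_t}{a+1},\qquad\lambda_t=\frac\nu a\hat\lambda_t+\Big(1-\frac\nu a\Big)\tilde\lambda_t.$$

So $\lambda_T$ is a deterministic convex combination of $\hat\lambda_0,\dots,\hat\lambda_T$, and $\mathbb E\|\lambda_T\|^2\lesssim\rho\mathcal D$. The averaged residual equals $(\lambda_T-\lambda_0)/(\rho T)$. Therefore, in the original variables,

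$$T\,\mathrm{Err}_T\lesssim\mathcal D+(\gamma+\|\lambda^*\|)\sqrt{\mathcal D/\rho}\lesssim\mathcal D.\qquad∎$$

## Appendix D: Proofs of the Corollaries

**Corollary 1.** In each of the three regimes, substitution gives $n\theta^*\le L\Gamma(\theta^*)\le\sqrt2\,n\theta^*$. The claim follows because $\Gamma$ is nonincreasing in $\theta$. ∎

**Corollary 2.** Fix $\rho$ and take $\kappa=\rho$. We claim that

$$\inf_\theta\sup_{\mathcal P}\sup_T\,T\,\mathrm{Err}_T\asymp(n\theta^*+\rho)R^2+\gamma^2/\rho. \tag{27}$$

Theorem 2 with $\theta=C\theta^*$ gives the upper bound. For the lower bound we use three examples, each with the zero table and $\lambda_0=0$, so that $e_0=0$.

*Small curvature.* The example of Theorem 1 is homogeneous, so scaling down its start places it in $\mathcal P$. The supremum is therefore infinite unless $\theta\gtrsim\theta^*$.

*Slow primal motion.* Put $\mu=n\theta+\rho$ and $\tau^2=n(\theta+\rho)\ge\mu$. Take $\ell_i(x)=sx^2/2$ with $s=\mu/(2T)$, $\Omega=\psi=0$, the constraint $x=y$, and $x_0=y_0=R$. For large $T$ this lies in $\mathcal P$. By (3), the mean increments $d_t=\mathbb EDx_t$, with $d_0=0$, satisfy

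$$d_{t+1}=(1-\mu/\tau^2)d_t-s\,\mathbb Ex_t/\tau^2.$$

Induction gives $-sR/\mu\le d_t\le0$ and $R/2\le\mathbb Ex_t\le R$ for $t\le T$. Thus $T\,\mathrm{Err}_T\ge\mu R^2/16$.

*Slow dual motion.* Take $\ell_i(x)=\delta\gamma x/2$, $\Omega=0$, and the constraint $\delta x=y$. Let $\psi$ be the indicator of $\{0\}$, and start at zero. Then $\lambda^*=-\gamma/2$, and the example lies in $\mathcal P$ for small $\delta>0$. Here $p_t=\delta\lambda_t$ and $\lambda_T=\rho\delta\sum_{t\le T}x_t$. It follows that $T\,\mathrm{Err}_T\ge\gamma|\mathbb E\lambda_T|/(2\rho)$. Summing (3) gives

$$n\theta\,\mathbb Ex_T+(n-1)\delta\,\mathbb E\lambda_T+\delta\sum_{t\le T}(\mathbb E\lambda_t+\gamma/2)=0.$$

If $|\mathbb E\lambda_t|\le\gamma/4$ for all $t$, then $\mathbb Ex_T\to-\infty$. This forces $\mathbb E\lambda_T\to-\infty$, a contradiction. Hence $\sup_TT\,\mathrm{Err}_T\ge\gamma^2/(8\rho)$, which proves (27).

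To minimize (27) over $\rho$, note that

$$\inf_\rho\Big(\rho R^2+\frac{\gamma^2}\rho\Big)\asymp\gamma R,\qquad\inf_\rho\Big((n\rho L^2)^{1/3}R^2+\frac{\gamma^2}\rho\Big)\asymp n^{1/4}\sqrt{LR^2\cdot\gamma R}.$$

Taking the smaller of the two minimizers attains both bounds at once. Taking $\rho=\gamma/R$ gives the alternative bound $O(\sqrt nLR^2+\gamma R)$. This proves the stated formula.

For SA-IU-ADMM, apply Theorem 3 with $\theta=CL/n$, $\rho=\gamma/R$ and $L_A=\max\{\rho,C\theta\}$. ∎

## References

[1] L. W. Zhong and J. T. Kwok, "Fast stochastic alternating direction method of multipliers," arXiv:1308.3558, 2013; ICML, 2014.

[2] J. Mairal, "Optimization with first-order surrogate functions," ICML, 2013.

[3] A. Defazio, T. Caetano, and J. Domke, "Finito: A faster, permutable incremental gradient method for big data problems," ICML, 2014.

[4] X. Qian, A. Sailanbayev, K. Mishchenko, and P. Richtárik, "MISO is making a comeback with better proofs and rates," arXiv:1906.01474, 2019.

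[5] P. Latafat, A. Themelis, and P. Patrinos, "Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems," arXiv:1906.10053, 2019.

[6] S. Zheng and J. T. Kwok, "Stochastic variance-reduced ADMM," arXiv:1604.07070, 2016.

[7] R. Filliger and P. Reimann, "Brownian gyrator: A minimal heat engine on the nanoscale," *Physical Review Letters*, vol. 99, 2007.

[8] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[9] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, 1968.

[10] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, 2016.

[11] M. Schmidt, N. Le Roux, and F. Bach, "Minimizing finite sums with the stochastic average gradient," *Mathematical Programming*, vol. 162, 2017.
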